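# UNIFORM CONSISTENCY OF NEAREST NEIGHBOR DENSITY ESTIMATES FOR ARBITRARY NORMS IN SLOWLY GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $n$ independent observations are drawn from a density $f$ on $R^d$. The estimate $\hat f_n(z)$ of Loftsgaarden and Quesenberry [9] divides $(k-1)/n$ by the volume of the smallest ball about $z$ holding $k$ observations. Moore and Henrichon [12] added a step function $f_n^*$, which requires $\hat f_n$ only at the observations. For $d=1$ they proved both estimates uniformly consistent when $f$ is positive and uniformly continuous, $k/n\to0$ and $k/\log n\to\infty$. Devroye and Wagner [4] obtained almost sure uniform convergence of $\hat f_n$ in each fixed dimension, without positivity.

In this note the dimension, the norm and the density may all vary with $n$, and errors are measured relative to $\sup f$. We assume that $f$ is nearly constant on the scale of the neighborhoods, which forces $d=o(\log n)$. We also impose a condition on the volumes of level sets, which all log-concave densities satisfy. We then find necessary and sufficient conditions on $k$, and they are the same for every norm. For an equicontinuous sequence of densities (normalized as in Section 2) with $d=o(\log(n/k))$, they are as follows.

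(a) $f_n^*$ is uniformly consistent if and only if $k/\log n\to\infty$.

(b) $\hat f_n$ is uniformly consistent if and only if $k/(\log n+d\log d)\to\infty$.

(c) Consider all norms whose unit ball, at equal volume, lies in a fixed large multiple of the given one. Then $\hat f_n$ is uniformly consistent simultaneously over these norms if and only if $k/\log n\to\infty$ and $k^{2/d}/d\to\infty$.

For (a) and (b) we also find the limit of the maximal error at and below the threshold, and its exact rate above the threshold when the bias is negligible. The norm enters through the volume of a polar projection body. Ellipsoids are asymptotically best and cubes worst. For fixed $d$ and $f$, our second theorem shows that the hypotheses of [4] permit the norm to be chosen from the data, separately at each $z$, provided the neighborhoods shrink uniformly.

The closest earlier result with explicit dependence on $d$ appears to be that of Dasgupta and Kpotufe [2]. For the Euclidean norm their stochastic error bound has order $(d\log n/k)^{1/2}$, and so requires $k/(d\log n)\to\infty$. Condition (b) is weaker whenever $d\to\infty$. Mack [10] and Zhao and Lai [20] give rates in fixed dimension. Exact constants are due to Deheuvels and Mason [3] and Viallon [18] on the line, and to Giné and Guillou [7] for multivariate kernel estimates. For the related scan statistics with $k$ of order $\log n$, see Penrose ([14], Chapter 6). In fixed dimension our first theorem is of this known type. The effect of the norm, and the difference between the two estimates, appear only when $d$ grows.

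**2. The result for a given norm.** For each $n$ let there be given a dimension $d$, an integer $2\le k\le n$, a norm $\|\cdot\|$ on $R^d$ with closed unit ball $K$, and independent $X_1,\dots,X_n$ with uniformly continuous density $f$. Write $|A|$ for the volume of $A$, and (P) for convergence in probability. By rescaling the norm and the data we take
$$|K|=1,\qquad \sup f=1.$$
Let $r_k(z)$ be the $k$th smallest of the distances $\|X_i-z\|$, and let $X(z)$ be the observation nearest to $z$, with ties broken by index. Put
$$\hat f_n(z)=(k-1)/\{n\,r_k(z)^d\},\qquad f_n^*(z)=\hat f_n(X(z)),$$
$$D_n=\sup_z|\hat f_n(z)-f(z)|,\qquad D_n^*=\sup_z|f_n^*(z)-f(z)|.$$
Let $\omega(r)=\sup\{|f(x)-f(z)|:\|x-z\|\le r\}$, so that $\omega(\lambda r)\le\lceil\lambda\rceil\omega(r)$. Define
$$h=(k/n)^{1/d},\qquad V(t)=|\{f>t\}|,\qquad N=h^{-d}V(\tfrac12)\le 2n/k.$$
Our assumptions are these.

(A) $\omega(h)\to0$.

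(B) There are positive $b$ and $c(t)$, independent of $n$, such that $V(t)\le t^{-bd}V(\frac12)$ for $0<t\le\frac12$ and $V(t)\ge c(t)^dV(\frac12)$ for $\frac12<t<1$.

Log-concave densities satisfy (B), since for them $V(t^\lambda)\ge\lambda^dV(t)$ when $0<\lambda\le1$. So do equicontinuous sequences, meaning those with $\sup_n\omega(r)\to0$ as $r\to0$. Indeed, $V(t)\le1/t$, and $\{f>t\}$ then contains a ball of radius independent of $n$. For such sequences $d=o(\log(n/k))$ implies (A) and $\log N\sim\log(n/k)$, so that $\log N=o(k)$ is equivalent to $\log n=o(k)$. For a fixed density and norm, the assumptions reduce to $k/n\to0$.

Let $q(x)$ be the Euclidean length of $x$ times the $(d-1)$-dimensional volume of the orthogonal projection of $K$ on $x^\perp$. This is a norm, and its unit ball $\Pi$ is called the polar projection body of $K$. Set $\kappa=-\log|\Pi|$. With $v_d$ the volume of the Euclidean unit ball, the inequalities of Zhang [19] and Petty [15] state that $\binom{2d}{d}d^{-d}\le|\Pi|\le(v_d/v_{d-1})^d$. Thus
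$$\tfrac12d\log d-O(d)\le\kappa\le d\log d.\tag{2.1}$$
Up to $O(d)$, ellipsoids attain the lower bound. The cube, for which $|\Pi|=2^d/d!$, attains the upper. Finally put
$$H=\log N+\kappa,\qquad H^*=\log N,\qquad I(y)=\log(1+y)-y/(1+y),$$
and let $\psi$ be the inverse of $I$ on $[0,\infty]$.

**Theorem 1.** *Assume* (A) *and* (B).

(i) *If $H/k\to c\in[0,\infty]$, then $D_n\to\psi(c)$* (P).

(ii) *If $\epsilon=(H/k)^{1/2}\to0$ and $\omega(h\epsilon^{-1/d})=o(\epsilon)$, then $\{k/(2H)\}^{1/2}D_n\to1$* (P).

(iii) *Both statements hold with $D_n^*,H^*$ in place of $D_n,H$.*

*In particular,*
$$\begin{aligned}D_n\to0\ \text{(P)}&\iff \log N+d\log d=o(k),\\ D_n^*\to0\ \text{(P)}&\iff\log N=o(k).\end{aligned}\tag{2.2}$$
*If also $k/\log n\to\infty$, the convergence in* (2.2) *is almost sure.*

For example, let $f(x)=\{1-(d+1)^{-1/d}\|x\|_E\}_+$, where $\|\cdot\|_E$ is the normalized Euclidean norm. Then $\omega(r)\le3r$ whether $K$ is the ball or the cube. Let $\ell=\log\log n$ and $d\sim\ell^{-1/2}\log n$. If $k\sim\ell^{1/4}\log n$, then $D_n^*\to0$ while $D_n\to\infty$ (P). If $k\sim\ell\log n$, then $\ell^{1/4}D_n$ tends in probability to $1$ for the ball and to $\sqrt2$ for the cube.

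PROOF. We first record the estimate of Schmuckenschläger [17],
$$1-q(x)\le|K\cap(K+x)|\le e^{-q(x)}.\tag{2.3}$$
To verify it, let $g(t)=|K\cap(K+tx)|$ for $t\ge0$. Integration over chords parallel to $x$ gives $g(t)\ge1-tq(x)$ and $g'(0+)=-q(x)$. By the Brunn–Minkowski inequality $g$ is log-concave, and the upper bound follows. The lower bound also shows that $\Pi\subset2K$.

Let $y=y(n)>0$ be a bounded sequence with $\omega(hy^{-1/d})=o(y)$, and write $W=kI(y)$. We shall prove
$$\liminf W/H>1\ \Longrightarrow\ \limsup W^{-1}\log P[D_n>y]<0,\tag{2.4}$$
$$\limsup W/H<1\ \Longrightarrow\ P[D_n\ge y]\to1,\tag{2.5}$$
and the same implications for $D_n^*,H^*$. Constant $y$ then gives (i), and $y=\lambda(2H/k)^{1/2}$ with fixed $\lambda\ne1$ gives (ii). Part (iii) follows likewise. The arguments apply along any subsequence, so (2.2) follows using (2.1) and (2.6) below. The last assertion follows from (2.4) and the Borel–Cantelli lemma.

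Throughout, $n$ is large. The ball of radius $h/\{4\omega(h)\}$ about a mode lies in $\{f>\frac12\}$, so $N\ge\{4\omega(h)\}^{-d}$. Since $\omega(h)=o(y)$, this and (2.1) give
$$d=o(\log N),\qquad d\log(1/y)\le\log N,\qquad H\ge(1-o(1))\log N+\tfrac12d\log d.\tag{2.6}$$
The function $I(u)/u^2=\int_0^1s(1+su)^{-2}ds$ decreases on $(-1,\infty)$. Hence $W$ is of exact order $ky^2$, and $I(-u)\ge I(u)$ for $0<u<1$. Also $I(\lambda y)\ge\lambda^2I(y)$ for $0<\lambda\le1$, with the reverse inequality for $\lambda\ge1$. Finally, $I(\lambda y)/I(y)\to\infty$ as $\lambda\to\infty$, uniformly for bounded $y$; to see this, treat $y\le\lambda^{-1/2}$ and $y>\lambda^{-1/2}$ separately.

*The upper bound for $D_n$.* Assume the hypothesis of (2.4). Then $W\to\infty$, $d=o(W)$ and $W=O(k)$. Call a quantity *negligible* if it is eventually at most $e^{-cW}$ for some $c>0$. Call $z$ *bad* if $|\hat f_n(z)-f(z)|>y$. Let $S(A)$ be the number of observations in $A$.

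Fix a small $\delta>0$. Constants $C$ will depend only on $b$ and $\sup_n y$. Put $\tau=\delta y$ and $\rho=h\tau^{-1/d}/\delta$. Then $\omega(2\rho)\le\tau$, and by (B) and (2.6),
$$h^{-d}V(\tau)\le N\tau^{-bd}\le N^{b+2}\le e^{CW}.\tag{2.7}$$

Consider first the region $f\le2\tau$. Let $r_0=hy^{-1/d}$ and $r_1=(1+1/d)r_0$. Let $U$ be the set of $x$ such that $f\le3\tau$ on $x+r_1K$, and let $\bar f(x)$ be the average of $f$ on that ball. Since $nr_1^d\le ek/y$, the binomial bound $P[S\ge j]\le(e\,ES/j)^j$ gives
$$P[S(x+r_1K)\ge k-1]\le\{2e^2\bar f(x)/y\}^{k-1}.$$
By Jensen's inequality, Fubini's theorem, (B) and $d=o(k)$,
$$\int_U\bar f^{\,k-1}\le\int_{\{f\le3\tau\}}f^{k-1}\le\int_0^{3\tau}(k-1)t^{k-2}V(t)\,dt\le2V(\tfrac12)\tau^{-bd}(3\tau)^{k-1}.$$
Therefore
$$J_1:=h^{-d}\int_UP[S(x+r_1K)\ge k-1]\,dx\le e^{CW}(45\delta)^{k-1}.\tag{2.8}$$
If $z$ is bad and $f(z)\le2\tau$, then $r_k(z)<r_0$. Every $x$ in $z+(r_0/d)K$ then belongs to $U$ and satisfies $S(x+r_1K)\ge k$. This ball has volume $h^d/(yd^d)$, so by Markov's inequality such a $z$ exists with probability at most $yd^dJ_1$. As $d^d\le e^{CW}$, this is negligible for small $\delta$.

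The rest of the space is the union of the nonempty sets
$$G_t=\{t-\tau<f\le t\},\qquad t=3\tau,4\tau,\dots,\quad t<1+\tau.$$
Points within distance $\rho$ of $G_t$ lie in $G_t'=\{t-2\tau<f\le t+\tau\}$. The $G'_t$ lie in $\{f>\tau\}$ and cover no point more than three times.

We treat overestimation and underestimation in parallel. The latter can make a point of $G_t$ bad only if $t>y$. In the two cases put, respectively,
$$m=k/(t+y-2\tau),\qquad m=(k-1)/(t-y+\tau),$$
and define $r$ by $nr^d=m$. Then $k/C\le m\le k/\tau$ and $r\le\rho$. Let $\gamma=\tau/\{d(1+y)\}$. At a bad $z\in G_t$ we have $(r_k(z)/r)^d<1-d\gamma$ in the first case, and $(r/r_k(z))^d<1-d\gamma$ in the second. Thus $r_k(z)<(1-\gamma)r$, respectively $r_k(z)>(1+\gamma)r$. Every $x$ with $\|x-z\|\le\gamma r$ therefore satisfies
$$S(x+rK)\ge k,\qquad\text{respectively}\qquad S(x+rK)\le k-1.\tag{2.9}$$

Fix $0<\eta<1/6$. For each $t$ and each case, take maximal subsets $\mathcal N_1,\mathcal N_2$ of $G_t$ whose points are more than $\gamma r$ apart in $\|\cdot\|$, and more than $\eta r$ apart in $q$, respectively. Comparison of volumes, with $\Pi\subset2K$, gives
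$$\#\mathcal N_1\le C(2/\gamma)^dh^{-d}|G_t'|,\qquad \#\mathcal N_2\le C(2/\eta)^de^\kappa h^{-d}|G_t'|.\tag{2.10}$$
By (2.6) and (2.7), all the sets $\mathcal N_1$ together have at most $e^{CW}$ points.

To each $x\in\mathcal N_1$ assign $w\in\mathcal N_2$ with $q(x-w)\le\eta r$, and let $\Delta=S(x+rK)-S(w+rK)$. By (2.3), the two set differences of these balls have a common volume at most $\eta r^d$. Hence $|E\Delta|\le3\tau\eta m\le\tau m/2$. Moreover $\Delta$ is a sum of independent terms in $[-1,1]$ whose second moments total at most $2\eta m$. Bennett's inequality ([1], Theorem 2.9) bounds the probability that such a sum deviates by $s$ from its mean by $2\exp\{-\frac s2\log(1+s/(2\eta m))\}$. By concavity of the logarithm,
$$P[|\Delta|>\tau m]\le2\exp\{-\tfrac14\tau^2m\log(1+1/(4\eta))\}.$$
Now $\tau^2m\ge\delta^2W/C$. Choosing $\eta$ small after $\delta$, we have $|\Delta|\le\tau m$ for all these pairs, except with negligible probability.

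When this is so, a bad point of $G_t$ yields through (2.9) a point $w\in\mathcal N_2$ with
$$S(w+rK)\ge m(t+y-3\tau),\quad\text{respectively}\quad S(w+rK)\le m(t-y+2\tau).\tag{2.11}$$
Both thresholds are at least $(1-\delta)k$, and the mean count lies between $m(t-2\tau)$ and $m(t+\tau)$. Chernoff's bound for the tail beyond $j$ of a binomial variable with mean $\lambda$ is $\exp\{-jI(j/\lambda-1)\}$, on either side. So for each fixed $w\in G_t$, either event in (2.11) has probability at most
$$p(t)=\exp\{-(1-\delta)kI((1-4\delta)y/(t+\tau))\}.$$
Always $p(t)\le e^{-(1-C\delta)W}$. If $t>\delta+2\tau$, then $G_t'\subset\{f>\delta\}$, and $h^{-d}V(\delta)\le N\delta^{-bd}=Ne^{o(W)}$. For the other $t$ we have $t+\tau\le C\delta$, so $-W^{-1}\log p(t)$ can be made as large as we please by taking $\delta$ small. Using (2.7) for these terms, we obtain
$$J_2:=h^{-d}\sum_t|G_t'|\,p(t)\le Ne^{-(1-C\delta)W+o(W)}.\tag{2.12}$$
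By (2.10), the probability that (2.11) occurs at some net point is at most $C(2/\eta)^de^\kappa J_2\le e^{H-(1-C\delta)W+o(W)}$. This is negligible for small $\delta$, which proves (2.4).

*The upper bound for $D_n^*$.* Now assume only $\liminf W/H^*>1$. The bounds (2.7), (2.8) and (2.12) remain valid, since they did not use $d\log d=O(W)$.

We claim that the probability of a bad observation is negligible. Passing to subsequences, we may suppose that $d$ is bounded or that $d\to\infty$. In the first case $H=H^*+O(1)$, and (2.4) applies. In the second, (2.6) gives
$$\log k=\log(ky^2)+2\log(1/y)=o(W).$$
Condition on $X_i=x$. If $f(x)\le2\tau$ and $x$ is bad, then $x\in U$, and at least $k-1$ other observations lie in $x+r_1K$. If $x\in G_t$ is bad, then (2.9) holds. Replacing $X_i$ by a fresh observation changes the count by at most $1\le\tau m$, and so produces (2.11) with $w=x$. Integrating over $x$ and summing over the $n=kh^{-d}$ indices, we bound the probability of a bad observation by $k(J_1+2J_2)$. This is negligible.

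Next take a maximal subset of $\{f>2\tau\}$ with mutual distances exceeding $\rho/2$. It has at most $(4/\rho)^dV(\tau)\le e^{CW}$ points. The open ball of radius $\rho/2$ about any of them is empty with probability at most $\exp\{-n\tau(\rho/2)^d\}\le e^{-k/(2\delta)}$. So, except with negligible probability, $f\le2\tau$ at the center of every empty open ball of radius $\rho$.

On this event $|f(z)-f(X(z))|\le3\tau$ for all $z$. This is clear if $\|z-X(z)\|\le\rho$. Otherwise let $z'$ lie on the segment from $X(z)$ to $z$, at distance $\rho$ from $X(z)$. The open balls of radius $\rho$ about $z$ and $z'$ are empty, so $f(z)\le2\tau$ and $f(X(z))\le3\tau$.

Hence $D_n^*\le(1+3\delta)y$ except with negligible probability. Apply this with $\lambda y$ in place of $y$, where $\lambda<1$ is near $1$ and $(1+3\delta)\lambda<1$, to obtain (2.4) for $D_n^*$.

(For $d=1$ this bound also covers the step function as defined in [12], which uses the nearest observation on the left and vanishes beyond the sample. On the closure of a gap or of an empty half line, $f$ either varies by at most $\tau$ or is at most $3\tau$.)

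*The lower bounds.* Extend the sample to an infinite independent sequence. Independently, let $n_1,n_2$ be independent Poisson variables with means $n(1-\frac12k^{-1/2})$ and $\frac14nk^{-1/2}$. The first $n_1$ observations and the next $n_2$ form two independent Poisson processes. Both are contained in the original sample with probability at least $1-16k/n$, which tends to $1$ since $N\to\infty$. Let $S'$ count the points of the first process.

Fix a small $\delta>0$. When $f(x)>1-2\delta$, let $B_x$ be the ball about $x$ of volume $(k-1)/\{n(f(x)+y)\}$. Its radius is at most $r=2^{1/d}h$. If it holds $k$ observations, then $\hat f_n(x)\ge f(x)+y$. Define
$$E_x=\{k\le S'(B_x)\le k+\sqrt k\},\qquad\lambda_x=ES'(B_x).$$
Since $\omega(r)=o(y)$, we have $k/\lambda_x=1+u$ with $0\le u\le y/(1-3\delta)+O(k^{-1/2})$, uniformly in $x$. Stirling's formula gives $P[S'(B_x)=k]\ge e^{-1}k^{-1/2}e^{-kI(u)}$. Each value allowed in $E_x$ has probability at least $e^{-1-u\sqrt k}$ times this. Using $I'(u)\le u$, we find
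$$P(E_x)\ge\exp\{-(1-3\delta)^{-2}W-O(1+\sqrt W)\}.\tag{2.13}$$

Assume the hypothesis of (2.5), and put $s=\log(kH)$. Since $k=O(H/y^2)$ and $\log H=\log(H/d)+\log d$, (2.6) shows that $s=O(H/d)$. As $H/d\to\infty$, it follows that $d\log s=o(H)$. Take a maximal set $\mathcal N\subset\{f>1-\delta\}$ with mutual $q$-distances exceeding $sr$. By maximality and (B),
$$\#\mathcal N\ge V(1-\delta)e^\kappa(sr)^{-d}\ge e^{H-o(H)}.$$
For small $\delta$, therefore, the number $Z$ of $x\in\mathcal N$ at which $E_x$ occurs satisfies $EZ\to\infty$.

For distinct $x,x'\in\mathcal N$, (2.3) gives $\nu:=ES'(B_x\cap B_{x'})\le nr^de^{-s}=2/H$. Poisson probabilities satisfy $\pi_{\lambda-\nu}(j-i)\le e^\nu(j/\lambda)^i\pi_\lambda(j)$. Summing over the number $i$ of points in the intersection, we get
$$P[S'(B_x)=j,\ S'(B_{x'})=j']\le\exp\{\nu+\nu jj'/(\lambda_x\lambda_{x'})\}\,\pi_{\lambda_x}(j)\,\pi_{\lambda_{x'}}(j').$$
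The exponential factor tends to $1$ uniformly for $j,j'\le2k$. Thus $EZ^2\le EZ+(1+o(1))(EZ)^2$, and $P[Z>0]\to1$. This proves (2.5).

Finally suppose $\limsup W/H^*<1$. A maximal subset of $\{f>1-\delta\}$ with mutual $\|\cdot\|$-distances exceeding $4r$ has at least $Ne^{-O(d)}=e^{H^*-o(H^*)}$ points. For each such point $z$, consider the event that the second process has a point $x\in z+rK$ at which $E_x$ occurs. The second process meets $z+rK$ with probability at least $1-e^{-\sqrt k/4}>\frac14$. The event therefore has probability at least one quarter of the bound (2.13). These events are independent, because the balls $z+2rK$ are disjoint, and for small $\delta$ the sum of their probabilities tends to infinity. So one of them occurs with probability tending to $1$. Since $f_n^*=\hat f_n$ at the observations, (2.5) holds for $D_n^*$. ∎

**3. The result for many norms at once.** For a convex body $L$ symmetric about the origin, let $\hat f_{n,L}(z)$ be $(k-1)/n$ divided by the volume of the smallest set $z+rL$ holding $k$ observations. Given $R=R(n)$, let $\mathcal L$ be the class of all such $L$ with $|L|=1$ and $L\subset RK$.

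We use two results from convex geometry, in which $C_0$ and $0<c_0<1$ are absolute constants. By Naszódi, Nazarov and Ryabogin [13], for each $L$ and $0<\gamma<\frac12$ there is a polytope $Q$ with at most $(C_0/\gamma)^{d/2}$ vertices such that $(1-\gamma)L\subset Q\subset L$. By Milman [11], there is a centered ellipsoid $E$ with $|E|=|K|=1$ and $|K\cap E|\ge c_0^d$.

**Theorem 2.** *Assume* (B), *$R\ge2c_0^{-3}$ and $\omega(Rh)\to0$. Suppose that at least one of the sequences $d$ and $R$ is bounded. Then*
$$\sup_{L\in\mathcal L}\ \sup_z|\hat f_{n,L}(z)-f(z)|\to0\ \text{(P)}\tag{3.1}$$
*if and only if*
$$\log N=o(k)\qquad\text{and}\qquad k^{2/d}/d\to\infty.\tag{3.2}$$
*If also $k/\log n\to\infty$, the convergence is almost sure.*

PROOF. Assume (3.2). We show first that every $L\in\mathcal L$ contains $\beta RK$, where $\beta=1/(dR^d)$. Otherwise, in some direction, $L$ has half-width less than $\beta w$, where $w$ is the half-width of $RK$. Among the sections of $RK$ perpendicular to this direction, the central one has the largest area, say $A$. An inscribed double cone shows that $2Aw/d\le R^d$. Hence $|L|<2\beta wA\le1$, which is false.

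Fix $0<\epsilon<1/8$ and let $\gamma=\epsilon/d$. Cover $RK$ by at most $\{3/(\gamma\beta)\}^d$ translates of $\gamma\beta RK$. Given $L$, take the polytope $Q$ above, move each vertex to the center of a translate containing it, and form the symmetric convex hull $Q'$. Each displacement lies in $\gamma L$, so comparison of support functions gives
$$(1-2\gamma)L\subset Q'\subset(1+\gamma)L.$$
Let $L'$ be $Q'$ scaled to volume one. Then $L'\subset2RK$, and everywhere
$$e^{-4\epsilon}\hat f_{n,L'}\le\hat f_{n,L}\le e^{4\epsilon}\hat f_{n,L'}.\tag{3.3}$$
The logarithm of the number of possible $L'$ is at most
$$(C_0d/\epsilon)^{d/2}\,d\log(3d^2R^d/\epsilon).$$
If $R$ is bounded, this is at most $(C'd)^{d/2}$ for a constant $C'$, and hence is $o(k)$. If $d$ is bounded, it is $O(\log N)=o(k)$, because $\omega(Rh)<\frac12$ implies $N\ge R^d$.

Any sequence of the bodies $L'$ satisfies (A), while (B) and $N$ do not depend on the norm. By (2.1) and (3.2), the corresponding $H$ is $o(k)$. For each $n$ choose the $L'$ which maximizes $P[\sup|\hat f_{n,L'}-f|>\epsilon]$. By (2.4), this maximum is eventually at most $e^{-ck}$ for some $c>0$. Summing over the $e^{o(k)}$ bodies and using (3.3), we obtain (3.1), since $\epsilon$ is arbitrary. The bounds are summable when $k/\log n\to\infty$.

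Conversely, assume (3.1). Taking $L=K$, we get $\log N=o(k)$ from Theorem 1. In particular $k\to\infty$, so only those $n$ with $d\ge2$ need further attention.

Use the Euclidean structure in which $E$ is the unit ball, and let $\sigma$ be the uniform probability on its boundary. Put $a(\rho)=\sigma\{\theta:\rho\theta\in K\}$ and $\phi(\rho)=|K\cap\rho E|$, so that $\phi'(\rho)=d\rho^{d-1}a(\rho)$ almost everywhere. There is a $\rho\in[c_0^2,1]$ with
$$\rho^da(\rho)\ge\tfrac12\phi(\rho).\tag{3.4}$$
For otherwise $(\log\phi)'<d/(2\rho)$ on this interval, and then $\phi(1)<c_0^{-d}\phi(c_0^2)\le c_0^d$. With this $\rho$, let $L_0=K\cap\rho E$. As $L_0\supset\rho(K\cap E)$, we have $|L_0|\ge(\rho c_0)^d\ge c_0^{3d}$, and (3.4) gives $a(\rho)\ge c_0^d/2$.

Let $z$ be a mode of $f$, and let $z+rL_0$ be the smallest such set holding $k$ observations. Write these as $z+rx_1,\dots,z+rx_k$. Let $L_1\subset L_0$ be the convex hull of $\frac12L_0$ and the points $\pm x_i$. Scaled to volume one, both $L_0$ and $L_1$ belong to $\mathcal L$. Also
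$$\hat f_{n,L_1}(z)\ge\hat f_{n,L_0}(z)\,|L_0|/|L_1|.\tag{3.5}$$

Define $s<\frac12$ by $k(2s)^{(d-1)/2}=c_0^d/4$. If $L_1$ extends beyond radius $(1-s)\rho$ in direction $\theta$, then $|\langle x_i,\theta\rangle|>(1-s)\rho$ for some $i$. Such directions lie in $2k$ spherical caps of height $s$. A cap has no more area than the hemisphere on the same base, so each has $\sigma$-measure at most $\frac12(2s)^{(d-1)/2}$. Together they have measure at most $c_0^d/4\le a(\rho)/2$. Hence, by (3.4),
$$|L_0\setminus L_1|\ge\tfrac12a(\rho)\rho^d\{1-(1-s)^d\}\ge\tfrac14|L_0|(1-e^{-sd}).$$
By (3.1), both estimates in (3.5) tend to $1$ (P). Thus $sd\to0$. Since $s\ge c_0^4k^{-2/(d-1)}/32$, it follows that $u=k^{2/(d-1)}/d\to\infty$. Then $k^{2/d}/d=u^{1-1/d}d^{-1/d}\ge\frac12\sqrt u$ for large $n$, and (3.2) holds. ∎

**4. Acknowledgment.** Several of the ideas above are borrowed. Schildkraut [16] combined (2.3) with Petty's inequality in a packing problem. Counting convex sets through approximating polytopes goes back to Dudley [5]. For the Euclidean ball, the volume lost by inscribed polytopes was estimated by Gordon, Reisner and Schütt [8]. Intersection with a ball, as a way to give an arbitrary convex body a large curved boundary, is used in [6].
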